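# A Short Proof of the Generalization Bound for the Deep Ritz Method with Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Siipola states that the statistical error of the Deep Ritz method for Poisson's equation is at most $C/\sqrt n$ for shallow and residual networks of bounded path norm. We give a short elementary proof. It treats both architectures at once, is uniform over the class of networks, and needs no bound on individual weights. After a rescaling, a network is a difference of two convex functions that are Lipschitz in the parameters, and convexity then controls its gradient. Two examples show on what the constant $C$ has to depend.

**AMS subject classifications:** 65C05, 65N15, 68T07

**Key words:** Deep Ritz method, statistical error, path norm, residual neural networks, differences of convex functions.

## 1 Introduction

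The Deep Ritz method [2] solves an elliptic equation by minimizing a Monte Carlo approximation of its energy over neural networks. This article gives a new proof of the main result of Siipola [1, Theorems 2.4 and 2.5], which bounds the error of that approximation. We begin with the setting and the statement.

### 1.1 Deep Ritz method

Let $\Omega=B(0,1)\subset\mathbb R^d$ and consider $-\Delta u=1$ in $\Omega$ with $u=0$ on $\partial\Omega$. Let $P$ and $P'$ be the uniform distributions on $\Omega$ and $\partial\Omega$. Let $P_n$ and $P'_m$ be the empirical measures of $n$ and $m$ independent points drawn from them. We write $\mu f=\int f\,d\mu$ and $\ell_u=\frac12|\nabla u|^2-u$. For a penalty $\lambda>0$, the loss and the sampled loss are

$$\mathcal L(u)=|\Omega|\,P\ell_u+\frac\lambda2|\partial\Omega|\,P'u^2,\qquad \widehat{\mathcal L}(u)=|\Omega|\,P_n\ell_u+\frac\lambda2|\partial\Omega|\,P'_mu^2 .$$

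### 1.2 Error analysis

The statistical error is $\mathcal E(u)=|\mathcal L(u)-\widehat{\mathcal L}(u)|$. Let $0<\delta<1$, and let $u$ be a network of path norm at most $Q$. The main result of [1] is that, with probability at least $1-\delta$,

$$\begin{aligned}\mathcal E(u)\le{}& C|\Omega|\left(4\kappa Q\sqrt{\frac{2\ln(2d+2)}n}+3\Big(\frac12A_1Q^2+A_2Q\Big)\sqrt{\frac{2\ln(4/\delta)}n}\right)\\&+C\lambda|\partial\Omega|\left(\kappa Q\sqrt{\frac{2\ln(2d+2)}m}+\frac32A_2^2Q^2\sqrt{\frac{2\ln(4/\delta)}m}\right).\end{aligned}\tag{1.1}$$

The numbers $\kappa\ge0$, $A_1>0$ and $A_2\ge1$ are explicit functions of the activation and the depth, and we use nothing else about them. The factor $C$ is described in [1] as a Lipschitz constant of the integrands, and its value is left unspecified.

The statement can be read for one fixed network, or for all networks of the class on a single event. Only the second, uniform reading applies to a trained network. We prove both, with constants that do not depend on $u$.

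The argument in [1] passes from the Rademacher complexity of the networks to that of the integrands by the contraction lemma. That lemma requires $\ell_u(x)$ to be a Lipschitz function of the number $u(x)$, whereas [1, Appendix C] addresses Lipschitz continuity in $x$. Since $\ell_u(x)$ also depends on $\nabla u(x)$, a separate argument for the gradient is needed, as was already noted in [3]. Here convexity supplies it.

Section 2 contains the results and Section 3 compares them with earlier work. The whole proof of the main theorem is in Appendix A. Appendix B contains two examples, which that proof does not use.

## 2 Results

The proof has three steps. A rescaling moves the parameters into a cube. Convexity shows that moving the new parameters by $h^2$ changes the gradient by at most a function of mean $O(h)$. A union bound over finer and finer grids turns this into the rate $n^{-1/2}$.

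We write $\tilde x=(x,1)$ and $z_+=\max(z,0)$. Gradients are taken in $x$. Norms are Euclidean, except that $|a|,|U_l|,|W_l|$ denote entrywise absolute values. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the activation $\sigma$ and on the number $N$ in Definition 2.3.

### 2.1 Activation functions

**Definition 2.1** ([1, 4]). A continuous function $\sigma:\mathbb R\to\mathbb R$ is *approachable* if it has a locally Riemann integrable weak second derivative and

$$\gamma(\sigma)=\int_{\mathbb R}|\sigma''(s)|(1+|s|)\,ds+\inf_s\big(|\sigma(s)|+(|s|+2)|\sigma'(s)|\big)<\infty .$$

This is our only assumption on $\sigma$. It implies that, for some $\alpha,\beta\in\mathbb R$,

$$\sigma(z)=\alpha z+\beta+\int_{\mathbb R}\sigma''(s)(z-s)_+\,ds,\tag{2.1}$$

because the integral converges and has weak second derivative $\sigma''$. In particular $\sigma\in C^1$ and $\sup|\sigma'|\le\inf|\sigma'|+\int|\sigma''|\le\gamma(\sigma)$. We put $G=\max(1,|\sigma(0)|,\sup|\sigma'|)$.

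### 2.2 Architectures and path norms

**Definition 2.2** ([1, 4]). A *shallow network* is a finite sum $u(x)=\sum_ka_k\sigma(b_k\cdot\tilde x)$. Its path norm is $\sum_k|a_k|(\|b_k\|_1+1)$.

A *residual network* with $L$ blocks of width $\mathcal W$ is given by

$$h_0=U_0\tilde x,\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1})\quad(1\le l\le L),\qquad u=a^Th_L,$$

where $h_l\in\mathbb R^D$ and $W_l\in\mathbb R^{\mathcal W\times D}$. For a fixed $c_\sigma>4\gamma(\sigma)+1$, its path norm is

$$\sum_{i=0}^L\big\||a|^T(I+c_\sigma|U_L||W_L|)\cdots(I+c_\sigma|U_{i+1}||W_{i+1}|)\,|U_i|\big\|_1 .\tag{2.2}$$

The class $\mathcal F_Q$ consists of the networks of path norm at most $Q$: either the shallow ones of all widths, or the residual ones with given $L,\mathcal W$ and arbitrary $D$.

Both architectures reduce to the following one.

**Definition 2.3.** A *normalized network* with $N$ neurons is the function $v_\theta=z_{N+1}$ defined recursively by

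$$z_j=w_j\cdot(\tilde x,y_1,\dots,y_{j-1}),\qquad y_j=t_j\,\sigma(z_j/t_j),$$

where $\|w_j\|_1\le1$ and $0<t_j\le1$. The parameter $\theta=(w_1,\dots,w_{N+1},t_1,\dots,t_N)$ ranges over a set $\Theta\subset[-1,1]^p$ with $p\le cd$.

From now on $N=1$ for shallow networks and $N=L\mathcal W$ for residual networks.

**Lemma 2.1** (Rescaling). *Let $u\in\mathcal F_Q$. Then*

(a) *$|u|\le GQ$ and $|\nabla u|\le GQ$ on $\overline\Omega$;*

(b) *$u$ is a finite sum $Q\sum_k\rho_kv_{\theta_k}$ with $\theta_k\in\Theta$ and $\sum_k|\rho_k|\le1$.*

*Proof.* See Appendix A.1. □

### 2.3 Uniform deviations

The next lemma is an easy case of chaining with brackets [7, 8]. We prove it from Markov's inequality.

**Lemma 2.2.** *Let $\mu$ be a probability measure and $\mu_n$ the empirical measure of $n$ independent samples. Let $T\subset[-1,1]^p$ and $B\ge2$, and let $f_\theta$, $\theta\in T$, be measurable functions with $|f_\theta|\le\frac12$. Suppose that for every $\eta\in T$ and $0<h\le1$ there is a measurable function $\omega$ such that*

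$$\mu\omega\le Bh\qquad\text{and}\qquad|f_\theta-f_\eta|\le\omega\quad\text{whenever }|\theta-\eta|\le h^2 .\tag{2.3}$$

*Then, with probability at least $1-\delta$ and with an absolute constant $c$,*

$$\sup_{\theta\in T}|(\mu_n-\mu)f_\theta|\le c\sqrt{\frac{p\ln(pB)+\ln(1/\delta)}n}.$$

*Proof.* See Appendix A.2. □

### 2.4 Bounds for the integrand

The gradient $\nabla v_\theta$ need not be Lipschitz in $\theta$, since $\sigma'(z/t)$ may approach a step function as $t\to0$. The next two lemmas show that it still satisfies (2.3).

**Lemma 2.3** (Convex decomposition). *On $B(0,2)\times\Theta$, the function $v_\theta(x)$ is a difference of two functions that are convex in $x$, bounded by $c$, and $c$-Lipschitz in $(x,\theta)$.*

**Lemma 2.4** (Gradients). *For every $\eta\in\Theta$ and $0<h\le1$ there is a continuous function $\omega$ with $P\omega\le cd^2h$ such that $|\nabla v_\theta-\nabla v_\eta|\le\omega$ on $\Omega$ whenever $|\theta-\eta|\le h^2$.*

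*Proofs.* See Appendices A.3 and A.4. □

### 2.5 Statistical errors

Put

$$R=\frac{|\Omega|(Q^2+Q)}{\sqrt n}+\frac{\lambda|\partial\Omega|Q^2}{\sqrt m}.$$

**Theorem 2.1** (Statistical error for shallow and residual networks). *Let $\sigma$ be approachable.*

(i) *For each $u\in\mathcal F_Q$, with probability at least $1-\delta$,*
$$\mathcal E(u)\le2G^2R\sqrt{\ln(4/\delta)}.$$

(ii) *With probability at least $1-\delta$,*
$$\sup_{u\in\mathcal F_Q}\mathcal E(u)\le cR\sqrt{d\ln(2d+2)+\ln(4/\delta)}.$$

*The constant $c$ depends only on $\sigma$ for shallow networks, and only on $\sigma$ and $L\mathcal W$ for residual networks.*

*Proof.* See Appendix A.5. □

**Corollary 2.1** (Theorems 2.4 and 2.5 of [1]). *For each fixed $u\in\mathcal F_Q$, inequality (1.1) holds with probability at least $1-\delta$ and $C=G^2/\min(A_1,1)$. With the same probability it holds simultaneously for all $u\in\mathcal F_Q$, with $C=c\sqrt{d\ln(2d+2)}/\min(A_1,1)$.*

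*Proof.* The right side of (1.1) is at least $2C\min(A_1,1)R\sqrt{\ln(4/\delta)}$. For the second claim, use also that $r+s\le2rs$ when $r,s\ge1$. □

**Remark 2.1.** If $C$ is required to be a Lipschitz constant of the integrands, as in [1], take the maximum of such a constant and the value above. For fixed $u$ and $Q\ge1$, any Lipschitz constant $C$ already works: the integrands then oscillate by at most $2C$, and the proof of (i) gives (1.1). For small $Q$ the least Lipschitz constant does not work. Indeed, for $u=Qu_1$ with a fixed nonconstant $u_1\in\mathcal F_1$, it makes the right side of (1.1) $O(Q^2)$, while the left side is of order $Q$.

The uniform constant depends on the dimension and, for residual networks, on the number of neurons. Neither dependence can be removed. Call $C$ *admissible* for a class if, for all $n,m,\delta$, inequality (1.1) holds simultaneously over the class with probability at least $1-\delta$.

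**Proposition 2.1.** *Let $\sigma(z)=\ln(1+e^z)$, and fix $\kappa,A_1,A_2$.*

(a) *For shallow networks with $Q=3$ and $d\ge2$, every admissible $C$ is at least $c\,d^{1/4}/\sqrt{\ln(2d+2)}$, with $c>0$ independent of $d$.*

(b) *Let $d=8$ and $L=2$. For suitable $Q$ and $\Lambda$, no $C$ is admissible for the residual networks of all widths whose path norm is at most $Q$ and whose integrands $\ell_u$ and $u^2$ are $\Lambda$-Lipschitz.*

*Proof.* See Appendix B. □

## 3 Literature and discussion

The closest work is [1]. Its argument combines a Rademacher generalization bound, the contraction lemma, the two complexity theorems of Li, Ma and Wu [4], and estimates of first and second derivatives for each architecture. The proof given here uses none of the cited theorems and no second derivative of a network. From probability it takes only the inequalities of Markov and Hoeffding.

Other treatments of the gradient term restrict the activation or the weights. For shallow networks, Lu, Lu and Wang [11] use ReLU and softplus with bounded parameters. Wojtowytsch [12] uses ReLU, for which the gradient term reduces to intersections of half-spaces. Feng and Zeng [13] apply vector contraction, assuming that $\sigma$ is homogeneous and $\sigma'$ is Lipschitz. For deep networks, [3, 15] bound the pseudo-dimension of derivatives for piecewise polynomial activations, and [14] assumes bounded weights and loses a logarithm of $n$. A path norm bound does not bound the individual weights, and an approachable activation need not have any algebraic structure. We know of no earlier complete proof of the uniform statement in this generality.

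The separate ingredients are known:

- Formula (2.1) is the integral form of the ReLU approximation in [4].
- The rescaling appears for ReLU in Neyshabur, Tomioka and Srebro [5]. Nakhleh and Nowak [6] use the normalized activations $t\sigma(\cdot/t)$ for the same purpose. Passing from a shallow network to its neurons is the usual convex hull argument.
- Hartman [9] showed that differences of convex functions are stable under composition. The identity for $(\varphi-\psi)_+$ in Appendix A.3 is standard for ReLU networks; see [10].
- Trapping a derivative between difference quotients is the classical way to show that derivatives of convergent convex functions converge.
- Condition (2.3) is a form of Andrews' $L^p$-continuity [7]. Up to constants, Lemma 2.2 belongs to the bracketing theory of Ossiander [8].

What we add is the observation that the convex decomposition is Lipschitz in the rescaled parameters, uniformly as $t_j\to0$, and therefore gives (2.3) for the gradient.

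We have not optimized the dependence of $c$ on $L\mathcal W$. For shallow networks, the worst-case growth of the uniform error with the dimension lies between $d^{1/4}$ and $\sqrt{d\ln d}$, and we do not determine it.

## Appendices

## A Missing proofs

### A.1 Proof of Lemma 2.1

For a shallow network, (a) follows from $|\sigma(z)|\le G(1+|z|)$ and $|\sigma'|\le G$. For (b), put $t_k=1/(\|b_k\|_1+1)$. Then $t_k\sigma(b_k\cdot\tilde x)$ is a normalized network with one neuron, and we take $\rho_k=a_k/(Qt_k)$.

For a residual network, let $\mathbf 1$ denote a vector of ones and put

$$r_0=|U_0|\mathbf 1,\qquad s_l=\mathbf 1+c_\sigma|W_l|r_{l-1},\qquad r_l=r_{l-1}+|U_l|s_l .$$

Unrolling the recursion shows that $|a|^Tr_L$ is the path norm (2.2), so $|a|^Tr_L\le Q$. Since $|\sigma(z)|\le G+c_\sigma|z|$ and $|\sigma'|\le c_\sigma$, induction on $l$ gives $|h_{l,i}|\le Gr_{l,i}$ and $|\nabla h_{l,i}|\le Gr_{l,i}$ on $\overline\Omega$. This proves (a).

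For (b), we claim that $h_{l,i}$ is a linear combination of the coordinates of $\tilde x$ and of normalized neurons $y_1,\dots,y_{l\mathcal W}$, with coefficients of $\ell^1$ norm at most $r_{l,i}$. This is clear for $l=0$. If it holds for $l-1$, the coefficients of $\zeta=(W_lh_{l-1})_k$ have $\ell^1$ norm at most $s_{l,k}$. So $t=1/s_{l,k}$ and $z=t\zeta$ define a new normalized neuron $y=t\sigma(z/t)$, and $\sigma(\zeta)=s_{l,k}\,y$. Doing this for $k=1,\dots,\mathcal W$ proves the claim for $l$. Hence $u/Q$ is itself a normalized network. □

### A.2 Proof of Lemma 2.2

Write $\nu=\mu_n-\mu$, and let $\varepsilon$ be the square root in the statement. We may assume $\varepsilon\le1$. If $|g|\le1$ and $0<s\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mu e^{\pm sg}\le\exp(\pm s\mu g+s^2\mu|g|)$. By independence and Markov's inequality,

$$\mathbb P\Big(|\nu g|>s\,\mu|g|+\frac{\tau}{ns}\Big)\le2e^{-\tau}.\tag{A.1}$$

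Let $J$ be the largest integer with $2^J\varepsilon\le1$, and put $h_k=4^{-k}/B$ for $0\le k\le J$. Cutting $[-1,1]^p$ into small cubes gives an $h_k^2$-net $T_k\subset T$ with at most $(3p/h_k^2)^p$ points. We assign finitely many functions to each level:

- Level $0$ contains $f_\eta$ for $\eta\in T_0$.
- Level $k\ge1$ contains $f_\eta-f_{\eta'}$ for $\eta\in T_k$, where $\eta'$ is a chosen nearest point of $T_{k-1}$.
- Level $J$ also contains, for $\eta\in T_J$, the function $\omega_\eta=\min(\omega,1)$, with $\omega$ given by (2.3) for $h=h_J$.

Every function $g$ of level $k$ has $|g|\le1$ and $\mu|g|\le4^{1-k}$. Apply (A.1) to it with $s=2^k\varepsilon$ and $\tau=\ln(2^{k+3}|T_k|/\delta)\le c(k+1)n\varepsilon^2$. Outside an event of probability at most $\sum_k2^{-k-1}\delta\le\delta$,

$$|\nu g|\le c(k+1)2^{-k}\varepsilon\qquad\text{for all }k\text{ and all }g\text{ of level }k .$$

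Given $\theta$, choose $\eta\in T_J$ within distance $h_J^2$. Then $f_\eta$ is a telescoping sum with one term from each level, so $|\nu f_\eta|\le c\varepsilon$. Finally, since $2^{-J}<2\varepsilon$,

$$|\nu(f_\theta-f_\eta)|\le(\mu_n+\mu)\omega_\eta\le|\nu\omega_\eta|+2\cdot4^{-J}\le c\varepsilon .\qquad\square$$

### A.3 Proof of Lemma 2.3

Call a function *good* if it has a decomposition $\varphi-\psi$ as in the lemma. Each $t_j$ is good. So is the part of $z_j$ that is linear in $\tilde x$, with an absolute constant, because $\|w_j\|_1\le1$. Sums and constant multiples of good functions are good.

Let $z=\varphi-\psi$ be good. If $b\in[-1,1]$ is a coordinate of $\theta$, then $bz=(1+b)z-z$ is good, because $1+b\ge0$. For $t=t_j$, formula (2.1) gives

$$t\sigma(z/t)=\alpha z+\beta t+\int_{\mathbb R}\sigma''(s)\big[\max(\varphi-ts,\psi)-\psi\big]\,ds .$$

The maximum is convex in $x$, and its sup norm and its Lipschitz constant in $(x,\theta)$ are at most $c(1+|s|)$. Split $\sigma''$ into its positive and negative parts. Since $\int|\sigma''(s)|(1+|s|)\,ds<\infty$, the function $t\sigma(z/t)$ is good.

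The network $v_\theta$ is built by these operations, and their number depends only on $N$. □

### A.4 Proof of Lemma 2.4

Let $\varphi$ be one of the two convex parts in Lemma 2.3. Fix a coordinate direction $e_i$, let $\partial_i$ be the right derivative, and put $q_\theta(x)=(\varphi(x+he_i,\theta)-\varphi(x,\theta))/h$. By convexity,

$$q_\theta(x-he_i)\le\partial_i\varphi(x,\theta)\le q_\theta(x)\qquad(x\in\Omega).$$

If $|\theta-\eta|\le h^2$, then $|q_\theta-q_\eta|\le ch$, and therefore

$$|\partial_i\varphi(x,\theta)-\partial_i\varphi(x,\eta)|\le q_\eta(x)-q_\eta(x-he_i)+ch .\tag{A.2}$$

The right side does not depend on $\theta$. Its mean is $|\Omega|^{-1}\big(\int_\Omega q_\eta-\int_{\Omega-he_i}q_\eta\big)+ch$. Both balls contain $B(0,1-h)$, where the integrals cancel, and the rest of each has volume at most $dh|\Omega|$. As $|q_\eta|\le c$, the mean is at most $cdh$. Let $\omega$ be the sum of the right sides of (A.2) over all $i$ and both convex parts. □

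### A.5 Proof of Theorem 2.1

(i) Let $g$ take values in an interval of length $b$. Hoeffding's inequality [16] states that $|(\mu_n-\mu)g|\le b\sqrt{\ln(4/\delta)/(2n)}$ with probability at least $1-\delta/2$. By Lemma 2.1(a) we may take $b=2G^2(Q^2+Q)$ for $\ell_u$ and $b=G^2Q^2$ for $u^2$. Adding the interior and boundary estimates proves (i).

(ii) Consider three families indexed by $(\theta,\theta')\in\Theta^2$:

$$\nabla v_\theta\cdot\nabla v_{\theta'}\ \text{ under }P,\qquad v_\theta\ \text{ under }P,\qquad v_\theta v_{\theta'}\ \text{ under }P'.$$

By Lemma 2.3, $v_\theta$ and $\nabla v_\theta$ are bounded by $c$, and $v_\theta$ is $c$-Lipschitz in $\theta$. So the last two families satisfy (2.3) with the constant function $\omega=ch$. The first satisfies (2.3) with $B=cd^2$, by Lemma 2.4 applied to each factor.

Divide the families by a constant $c$ and apply Lemma 2.2 to each, with $\delta/3$ in place of $\delta$. Put $S=\sqrt{d\ln(2d+2)+\ln(4/\delta)}$. With probability at least $1-\delta$, all deviations are at most $cS/\sqrt n$ in the first two families and at most $cS/\sqrt m$ in the third.

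By Lemma 2.1(b), for every $u\in\mathcal F_Q$ the functions $|\nabla u|^2/Q^2$, $u/Q$ and $u^2/Q^2$ are linear combinations of members of the respective families. The coefficients are $\rho_k\rho_l$ or $\rho_k$, so their $\ell^1$ norm is at most $1$. These functions therefore obey the same bounds, and $\mathcal E(u)\le cRS$. □

## B Dependence of the constant on dimension and width

We prove Proposition 2.1. Implied constants may depend on $Q,\kappa,A_1,A_2,c_\sigma$, and we write $\sigma_t=t\sigma(\cdot/t)$. Let $Z$ be the centered linear Gaussian process on $L^2(P)$ with $\mathbb E\,Z(f)^2=\operatorname{Var}_Pf$.

Suppose that $C$ is admissible for a class containing $\pm u_1,\dots,\pm u_r$. Let $m\to\infty$ and then $n\to\infty$ in (1.1). The law of large numbers and the central limit theorem give

$$\max_{i,\pm}|Z(\ell_{\pm u_i})|\lesssim C\big(\sqrt{\ln(2d+2)}+\sqrt{\ln(4/\delta)}\big)$$

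with probability at least $1-\delta$. Integrating over $\delta$ and using $|\nabla u|^2=\ell_u+\ell_{-u}$, we obtain

$$\mathbb E\max_i\big|Z(|\nabla u_i|^2)\big|\lesssim C\sqrt{\ln(2d+2)}.\tag{B.1}$$

This bound does not depend on $r$, and it passes to $L^2(P)$ limits of the functions $|\nabla u_i|^2$.

*Proof of (a).* Write $x=(x_1,x')$. For a unit vector $e\in\mathbb R^{d-1}$ and $t<1$, the network $\sigma_t(x_1+e\cdot x'/\sqrt d)$ has path norm less than $3$. As $t\to0$, its squared gradient tends to $(1+1/d)\mathbf 1_{H_e}$, where $H_e=\{x_1+e\cdot x'/\sqrt d>0\}$.

By rotation invariance, $\operatorname{Var}_P(\mathbf 1_{H_e}-\mathbf 1_{H_{e'}})$ is the angle between the two normals divided by $\pi$. It is therefore at least $|e-e'|/(\pi\sqrt{d+1})$. Let $e$ range over a $\frac12$-separated set of $r$ unit vectors with $\ln r\gtrsim d$.

Sudakov's inequality [17, Theorem 3.18] states that $r$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\rho$ have expected maximum $\gtrsim\rho\sqrt{\ln r}$. So the left side of (B.1) is $\gtrsim d^{-1/4}d^{1/2}=d^{1/4}$. □

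*Proof of (b).* We use disjoint bumps, as in Bakhvalov's lower bounds [18], and realize them by Barron's Fourier construction [19].

Write $x=(x',x_8)$. Fix $\phi\in C_c^\infty((0,1)^7)$ with $\phi\ge0$ and $\max\phi=1$. Let $k\ge2$ and $M=k^6$, and put $\phi_b(x')=\phi(8kx'-b)$ for $b\in\{0,\dots,k-1\}^7$. For $\epsilon_{jb}\in\{0,1\}$ define

$$g_j=\sum_b\epsilon_{jb}\phi_b,\qquad u_\epsilon(x)=M^{-2}\sum_{j=1}^M\sigma\big(2Mx_8-j+g_j(x')\big).$$

We have $0\le g_j\le1$, the derivatives of $g_j$ of order $i\le6$ are $O(k^i)$, and $0\le\sigma''(z)\le e^{-|z|}$. Hence $u_\epsilon$ is bounded in $C^2(\overline\Omega)$, uniformly in $k$ and $\epsilon$.

*Realization by networks.* The Cauchy–Schwarz inequality in $\mathbb R^7$ gives

$$\int(1+|\xi|^2)|\hat g_j(\xi)|\,d\xi\lesssim\|g_j\|_{H^6}\lesssim M .$$

By Fourier inversion, $g_j$ is an integral of cosines $\cos(\xi\cdot x'+\beta_\xi)$ with weights proportional to $|\hat g_j(\xi)|$. On $\overline\Omega$, each cosine equals $\psi(e\cdot x')$ for a unit vector $e$ and some $\psi\in C_c^\infty(-2,2)$ with $\|\psi''\|_{L^1}\lesssim1+|\xi|^2$. Since $\sigma_t''$ is an approximate identity, $\psi''*\sigma_t=\psi*\sigma_t''\to\psi$ in $C^2$ as $t\to0$. Each $\sigma_t(e\cdot x'-s)$ with $|s|\le2$ and $t\le1$ has path norm $O(1)$. Taking Riemann sums, we see that $g_j$ is a $C^2(\overline\Omega)$ limit of shallow networks of path norm $O(M)$.

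Let the first residual block store these approximations in $M$ spare coordinates, and let the second compute the sum defining $u_\epsilon$. The resulting path norm is $M^{-2}\cdot M\cdot O(M)=O(1)$. Thus $\pm u_\epsilon$ and $\pm(u_\epsilon+x_8)$ are $C^2$ limits of networks in the class of (b), with $Q$ and $\Lambda$ independent of $k$. Since $|\nabla(u_\epsilon+x_8)|^2-|\nabla u_\epsilon|^2=2\partial_8u_\epsilon+1$, the bound (B.1) gives

$$\mathbb E\max_\epsilon Z(\partial_8u_\epsilon)\lesssim C .$$

*Lower bound.* The bumps have disjoint supports, so

$$\partial_8u_\epsilon=\partial_8u_0+\frac2M\sum_{j,b}\epsilon_{jb}f_{jb},\qquad f_{jb}=\sigma'(2Mx_8-j+\phi_b)-\sigma'(2Mx_8-j).$$

The function $f_{jb}$ vanishes on the half ball $x_1<0$. It is $\gtrsim1$ on the set $\{\phi_b\ge\frac12,\ |2Mx_8-j|\le1\}\subset\Omega$, whose measure is $\gtrsim(Mk^7)^{-1}$. Hence $\operatorname{Var}_Pf_{jb}\gtrsim(Mk^7)^{-1}$, and

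$$\mathbb E\max_\epsilon Z(\partial_8u_\epsilon)=\frac2M\sum_{j,b}\mathbb E\,Z(f_{jb})_+\gtrsim\frac{\sqrt{Mk^7}}M=\sqrt k .$$

So an admissible $C$ would satisfy $C\gtrsim\sqrt k$ for every $k$, which is impossible. □

## References

[1] J. Siipola, Generalization error in the Deep Ritz method with smooth activation functions, Commun. Comput. Phys. 35 (2024) 761–815.

[2] W. E, B. Yu, The deep Ritz method: A deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018) 1–12.

[3] C. Duan, Y. Jiao, Y. Lai, D. Li, X. Lu, J. Z. Yang, Convergence rate analysis for deep Ritz method, Commun. Comput. Phys. 31 (2022) 1020–1048.

[4] Z. Li, C. Ma, L. Wu, Complexity measures for neural networks with general activation functions using path-based norms, arXiv:2009.06132.

[5] B. Neyshabur, R. Tomioka, N. Srebro, Norm-based capacity control in neural networks, Conference on Learning Theory, PMLR 40, 2015.

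[6] J. Nakhleh, R. D. Nowak, Deep neural variation spaces: A unifying perspective on depth and complexity, arXiv:2607.05546.

[7] D. W. K. Andrews, Empirical process methods in econometrics, in: Handbook of Econometrics, Vol. 4, Elsevier, 1994, pp. 2247–2294.

[8] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, Ann. Probab. 15 (1987) 897–919.

[9] P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959) 707–713.

[10] A. Siahkamari, A. Gangrade, B. Kulis, V. Saligrama, Piecewise linear regression via a difference of convex functions, arXiv:2007.02422.

[11] J. Lu, Y. Lu, M. Wang, A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations, arXiv:2101.01708.

[12] S. Wojtowytsch, Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method, arXiv:2607.25100.

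[13] X. Feng, L. Zeng, Gradient-enhanced deep neural network approximations, arXiv:2211.04226.

[14] Y. Jiao, Y. Lai, Y. Lo, Y. Wang, Y. Yang, Error analysis of deep Ritz methods for elliptic equations, Anal. Appl. 22 (2024) 57–87.

[15] Y. Yang, H. Yang, Y. Xiang, Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives, arXiv:2305.08466.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[17] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[18] N. S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015) 502–516.

[19] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.
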